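# The Price of Ranking Returns: Which Quantile and Which Codebook Let a Pairwise Loss Improve a Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The TADT-CSA recommender of Gao et al. (2025) groups logged trajectories through a state codebook, labels the top fraction of each group by discounted return as positive, and trains on the resulting pairs. This is meant to act as policy improvement. However, ranks discard magnitudes, and in a stochastic environment they can favor an action of lower mean. We determine how much expected return a tabular form of this update loses, as a function of the fraction and the codebook.

Consider a policy that is stable under the update, with mixing time $\tau$, per-step noise $\sigma^2$ and effective horizon $H$. If exactly half of each group is positive, the total loss is bounded independently of $H$. Its worst case has order $\tau^2/\sigma^2$ when all states share one code, $\tau^{5/2}/\sigma^2$ when every state has its own code, and $\tau^3/\sigma^2$ over arbitrary codebooks. Exact state matching therefore has a worse guarantee than no matching. Every other fraction has worst-case loss of order $\sqrt H$, and we find the leading constant when positives are a minority. We also show that iterating the half-and-half update reaches a horizon-free loss.

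## Introduction

The Decision Transformer (DT) learns a policy by imitating logged actions conditioned on their return-to-go (RTG) (Chen et al. 2021). In a stochastic environment a high RTG may be luck, and imitating it can fail (Brandfonbrener et al. 2022).

Gao et al. (2025) respond by adding a quantile-based pairwise ranking loss. Samples are hashed into groups using codebook indices. In a group of size $N$, the $k=\lfloor\beta N\rfloor$ samples with the highest RTG are preferred to the others. The authors interpret this as implicit policy improvement, treat $\beta$ as a tuning parameter, and use the codebook as a cheap substitute for exact matching. Their theorem concerns state abstraction and does not cover the ranking loss.

Ranks also reward luck, however. Yu (2026) obtains ordering and stability guarantees for a related comparison update in deterministic environments, and shows that it can prefer a lower mean under noise. For Gaussian returns, de Vries, Lawrence, and Dai (2026) show that top-$k$ selection carries a risk attitude. These analyses do not determine how the bias accumulates when it acts at every step of a Markov decision process (MDP).

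We ask how much expected return the ranking signal gives up, and which quantile and codebook make that amount small. The paper makes three contributions.

- We prove a performance difference lemma for ranks. When $k=N/2$, its error does not grow with the horizon. It yields approximate policy improvement and a global guarantee for repeated updates.
- We bound the loss of every stable policy, for every split and every codebook. Rewards need no density, symmetry or non-lattice property.
- We match these bounds in the horizon, the mixing time and the noise (Table 1). We also show that the horizon-free guarantee fails without noise or without discounting.

| Split | One code | One code per state | Worst codebook |
|---|---|---|---|
| $k<N/2$ | $(1+o(1))\,\zeta\sigma\sqrt{H/2}$ | same | same |
| $k=N/2$ | $\Theta(\tau^2/\sigma^2)$ | $\Theta(\tau^{5/2}/\sigma^2)$ | $\Theta(\tau^3/\sigma^2)$ |
| $k>N/2$ | $\Theta(\tau\sqrt H/\sigma)$ | same | same |

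*Table 1: Worst-case loss of a rank-stable policy as $H\to\infty$, for $\tau\ge2$ and $0<\sigma^2\le\tau/400$. Values range over $[0,H]$. The constant $\zeta$ is defined in Eq. (2).*

## Problem Formulation

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ and discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Given $(s,a)$, the reward $r\in[0,1]$ and the next state $s'$ have an arbitrary joint law.

Fix a stationary policy $\pi$. Let $R_s=\sum_{t\ge0}\gamma^tr_t$ be its RTG from $s$, and let $R_{s,a}$ be the RTG when the first action is $a$ and $\pi$ is followed afterwards. We use the following quantities.

- **Value and loss.** $V^\pi(s)=\mathbb ER_s$, and $\mathrm{Gap}(\pi)=\max_s\,(V^*(s)-V^\pi(s))$.
- **Mixing time $\tau$.** This is any positive integer with $\|P^\tau(s,\cdot)-P^\tau(\tilde s,\cdot)\|_{\rm TV}\le1/2$ for all $s,\tilde s$, where $P$ is the transition matrix of $\pi$. The stationary law is $\mu$.
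- **Noise $\sigma^2$.** With $\delta=r+\gamma V^\pi(s')-V^\pi(s)$, this is $\mathbb E\delta^2$ for $s\sim\mu$ and $a\sim\pi(\cdot|s)$. We assume $\sigma>0$.
- **Return spread $\Sigma$.** Since the $\delta_t$ are martingale differences under $\pi$,
$$\Sigma^2:=\sum_s\mu(s)\operatorname{Var}R_s=\frac{\sigma^2}{1-\gamma^2}.$$

For example, suppose that sessions restart from a fixed law with probability $1/\tau$ per step, and that rewards have variance at least $\sigma^2$ given $(s,a,s')$. Then every policy has mixing time $\tau$ and noise at least $\sigma^2$.

## Method

We first extract a policy update from the ranking loss, and then state its guarantees.

### Quantile Ranking as a Policy Update

**Groups.** Fix integers $1\le k<N$, a codebook map $f:\mathcal S\to\mathcal C$, and a data distribution $\rho$ on $\mathcal S$ with full support. To form a group, draw the code of a $\rho$-distributed state. Then draw $N$ independent states from $\rho$ conditioned on that code, and roll out $\pi$ independently from each. The $k$ largest RTGs are positive, with ties broken uniformly at random.

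**Rank advantage.** Let $p(s,a)$ be the probability that $R_{s,a}$ is labeled positive when its $N-1$ rivals are drawn in this way for the code $f(s)$. Define
$$p(s)=\sum_a\pi(a|s)p(s,a),\qquad \hat A^\pi(s,a)=p(s,a)-p(s).$$

The ranking loss $\mathcal L_{\rm rank}$ sums $\mathcal L_{\rm pair}(\ell_i-\ell_j)$ over positives $i$ and negatives $j$, where $\mathcal L_{\rm pair}$ is logistic with a margin. Following Rafailov et al. (2023), we measure logits relative to the logging policy: $\ell=\log(\pi_w/\pi)$, where $\pi_w(a|s)\propto\pi(a|s)e^{w(s,a)}$.

At $w=0$, the derivative of the loss in $\ell_i$ is $\mathcal L_{\rm pair}'(0)(N\mathbf 1\{i\text{ positive}\}-k)$. The chain rule gives
$$\partial_{w(s,a)}\mathbb E\mathcal L_{\rm rank}\big|_{w=0}=\mathcal L'_{\rm pair}(0)\,N^2\rho(s)\pi(a|s)\hat A^\pi(s,a).$$
Since $\mathcal L'_{\rm pair}(0)<0$, a natural gradient step has the form
$$\pi^+(a|s)\propto\pi(a|s)\exp\big(\eta\hat A^\pi(s,a)\big),\qquad\eta>0.\tag{1}$$
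We call $\pi$ **rank-stable** if $\hat A^\pi(s,a)\le0$ for all $(s,a)$. Such a policy is fixed by (1), and no unused action ranks better than it.

**Scope.** This model isolates the ranking signal of TADT-CSA. It omits the behavior cloning term and uses the codebook only for grouping, with the current state's code as the key.

It also keeps return tokens out of the logits and the key, because they confound the comparison. If logits may read the current RTG, adding a large multiple of it to every logit drives the loss of each untied pair to zero without changing the policy. If the key fixes $R_{t-1}=r_{t-1}+\gamma R_t$, sorting by $R_t$ is the same as sorting by $-r_{t-1}$.

**Threshold constants.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $Z$ be the $k$-th largest of $N-1$ independent standard normal variables, and put
$$c=\mathbb E\phi(Z),\qquad\zeta=\frac{\mathbb E[Z\phi(Z)]}c,\qquad\xi=\frac{\mathbb E[Z^2\phi(Z)]}c.\tag{2}$$
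The density of $Z$ is proportional to $\phi\,\Phi^{N-1-k}(1-\Phi)^{k-1}$. Comparing its values at $z$ and $-z$ shows that $\zeta$ has the sign of $N-2k$.

If $N=2k$, then $\xi\le1/2$. Indeed, $\xi$ is then the second moment of $\mathcal N(0,1/2)$ reweighted by $(\Phi(1-\Phi))^{k-1}$, which is nonincreasing in $|z|$.

### Theoretical Analysis

Throughout, $C$ depends only on $(N,k)$. Proofs of the theorems are deferred to the Appendix.

**Theorem 1 (performance difference for ranks).** *Let $N=2k$, and let $\pi$ have mixing time $\tau$ and noise $\sigma^2$. For every codebook, every stationary policy $\pi'$ and every state $s_0$,*
$$\left|V^{\pi'}(s_0)-V^\pi(s_0)-\frac\Sigma c\,\mathbb E^{\pi'}_{s_0}\sum_{t\ge0}\gamma^t\hat A^\pi(s_t,a_t)\right|\le\frac{C\tau^3}{\sigma^2}.\tag{3}$$
*This has two consequences.*

1. *For every step size, update (1) satisfies $V^{\pi^+}\ge V^\pi-C\tau^3/\sigma^2$.*
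2. *Start from the uniform policy $\pi_1$ and iterate (1) with $\eta=\sqrt{8\log|\mathcal A|/J}$. If $\pi_1,\dots,\pi_J$ have mixing time $\tau$ and noise at least $\sigma^2$, then*
$$\min_{j\le J}\big(V^*(s_0)-V^{\pi_j}(s_0)\big)\le\frac{C\tau^3}{\sigma^2}+C\sqrt{\frac{\tau H^3\log|\mathcal A|}{J}}.$$

*If $f$ is constant and $\sigma^2/(1-\gamma^2)\ge\tau^4$, then $\tau^3$ can be replaced by $\tau^2$ throughout.*

**Theorem 2 (loss of stable policies).** *Let $\pi$ be rank-stable, with mixing time $\tau$ and noise $\sigma^2$.*

*(a) If $2k\le N$, then $\mathrm{Gap}(\pi)\le\zeta\Sigma+C\tau^3/\sigma^2$.*

*Suppose in addition that $\Sigma\ge\tau^2$.*

*(b) If $2k>N$, then $\mathrm{Gap}(\pi)\le C\tau\sqrt H/\sigma$.*

*(c) If $2k=N$ and $f$ is injective, then $\mathrm{Gap}(\pi)\le C\tau^{5/2}/\sigma^2$.*

*(d) If $2k=N$ and $f$ is constant, then $\mathrm{Gap}(\pi)\le C\tau^2/\sigma^2$.*

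The bounds in Theorem 2 do not involve $|\mathcal S|$, $|\mathcal A|$ or $\rho$, and the optimal policy need not mix.

The mechanism is that one action is a small perturbation of a wide, nearly normal return. Its rank advantage responds first to its effect on the mean, then to its effect on the variance with relative weight $\zeta/(2\Sigma)$, and then to third-order effects with weight of order $\Sigma^{-2}$. The even split removes the variance term. Since $\Sigma^2\asymp\sigma^2H$, what remains sums to a constant over $H$ steps. The codebook determines how much of that remainder cancels along a trajectory.

## Evaluation

Our evaluation is analytic. We test the bounds on worst-case instances, remove assumptions, and vary the split.

### Worst-Case Instances

**Theorem 3 (sharpness).** *There is $c_0=c_0(N,k)>0$ with the following property. Fix an integer $\tau\ge2$ and $0<\sigma^2\le\tau/400$. In each case below, for all $\gamma$ close enough to 1, some two-action MDP with uniform $\rho$ has a rank-stable policy $\pi$ with mixing time $\tau$, noise $\sigma^2$ and the stated loss.*

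*(a) For $2k<N$ and any codebook, $\mathrm{Gap}(\pi)\ge(1-o(1))\zeta\Sigma$.*

*(b) For $2k>N$ and any codebook, $\mathrm{Gap}(\pi)\ge c_0\tau\sqrt H/\sigma$.*

*(c) For $2k=N$ and one code, $\mathrm{Gap}(\pi)\ge c_0\tau^2/\sigma^2$.*

*(d) For $2k=N$ and one code per state, $\mathrm{Gap}(\pi)\ge c_0\tau^{5/2}/\sigma^2$.*

*(e) For $2k=N$ and a suitable codebook of size three, $\mathrm{Gap}(\pi)\ge c_0\tau^3/\sigma^2$.*

Theorems 2 and 3 together give Table 1. The range of $\sigma^2$ is the full range up to a constant, because $\sigma^2=O(\tau)$ at long horizons (Lemma 1).

The three exponents have different sources. With one code, the ranking undervalues a skewed lottery that can be played once every $\tau$ steps. With exact matching, it also undervalues steps that couple a change of order $\sqrt\tau$ in value with a change of order $\tau^2$ in future variance. With three codes, one state can lead its group and avoid risk while another trails its group and seeks risk. The ranking then rejects both directions of a profitable cycle between them.

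### Ablation Study

Both examples have one state and $(N,k)=(2,1)$.

**Without noise.** Let action 1 pay $1/4$, and let action 2 pay a Bernoulli$(1/2)$ reward. Always playing action 1 is rank-stable and loses $H/4$. This is the type of failure in Proposition 3 of Yu (2026).

**Without discounting.** Take $\gamma=1$ and a finite horizon $T$. Let action 1 pay $\frac1{16}+\frac12\mathrm{Bernoulli}(1/4)$, let action 2 pay $\frac12\mathrm{Bernoulli}(1/2)$, and let $\pi$ always play action 1.

Suppose that $n$ steps remain, and let $B\sim\mathrm{Bin}(n-1,1/4)$ and $B'\sim\mathrm{Bin}(n,1/4)$ be independent. A rollout that begins with action 2 lacks one offset of $1/16$, so it wins only with strictly more successes than its rival. Its winning probability is
$$\Pr(B>B')+\tfrac12\Pr(B=B')\le\tfrac12,$$
because $B'$ stochastically dominates $B$. Hence $\pi$ is rank-stable at every step and loses $T/16$.

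In the discounted version of this MDP, every policy has $\tau=1$ and $\sigma^2\ge3/64$. Theorem 2 then bounds the loss of every rank-stable policy by a constant, for all $\gamma<1$. Discounting smooths away the lattice on which the undiscounted comparisons fail.

### Parameter Sensitivity

The margin of the pair loss only rescales the step size. Parity matters more. With $\beta=1/2$ and odd $N$, the rule $k=\lfloor\beta N\rfloor$ falls in the $\sqrt H$ regime. For $N=3$, integration by parts gives
$$\zeta=\frac{\int\phi^3}{\int\phi^2}=\frac1{\sqrt{3\pi}}\approx0.33.$$
Discarding one random member of each odd group before sorting restores the horizon-free bound.

## Related Work

### Ranking-Based Policy Improvement

Policy iteration from comparisons of rollouts was studied by Fürnkranz et al. (2012). Yu (2026) characterizes the expected per-step win-rate update, which corresponds to $N=2$, and leaves global guarantees under stochastic dynamics and function approximation open. Theorem 1 gives such a guarantee for tabular updates in mixing stochastic environments.

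The dependence of risk attitude on which side of $1/2$ the ratio $k/N$ lies appears in de Vries, Lawrence, and Dai (2026), for Gaussian returns and a normal approximation of the threshold. He, Jiang, and Kou (2021) also single out the median, for equilibrium strategies in a Black–Scholes market. Our results treat general bounded rewards and give the accumulated loss with matching lower bounds. To our knowledge, the horizon-free bound and its dependence on the grouping are new.

Theorem 1 is modeled on the performance difference lemma of Kakade and Langford (2002). Running exponential weights at every state is due to Even-Dar, Kakade, and Mansour (2009). Colaço Carr et al. (2026) use that device to optimize a preference objective, whereas we measure expected return.

### Return Distributions

Pomatto, Strack, and Tamuz (2020) show that suitably chosen independent noise turns an ordering of means into stochastic dominance. Here the noise is the policy's own future.

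Gerber (1971) proved the discounted central limit theorem, and Blanchet and Glynn (2018) developed Edgeworth expansions at small discount rates. Lemma 1 is an elementary form of the transfer-operator method used for inhomogeneous chains by Dolgopyat and Hafouta (2021). We prove it directly because we need explicit dependence on $\tau$ and $\sigma$. The moment recursions go back to Sobel (1982). Bounding cumulative variance through the span of a value function is familiar from regret analysis (Zhang and Ji 2019).

## Conclusion

In a noisy, mixing, discounted MDP, the quantile ranking signal supports policy improvement up to a horizon-free error exactly when groups are split in half. At that split, pooling all states has a smaller worst-case bias than matching them exactly, and an intermediate codebook can be worse than both. These results concern expected tabular updates. Sampling variance, truncated trajectories and the interaction with behavior cloning are not analyzed.

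## Appendix

### Proof of Theorem 1

Implied constants depend only on $(N,k)$. Write $V=V^\pi$ and
$$\epsilon=\tau/\Sigma,\qquad X_s=R_s-V(s),\qquad X_{s,a}=R_{s,a}-V(s),\qquad A(s,a)=\mathbb EX_{s,a}.$$
Then $X_s=\sum_t\gamma^t\delta_t$, and $X_{s,a}$ has the law of $\delta+\gamma X_{s'}$.

Mixing gives $\max V-\min V\le\sum_t2^{-\lfloor t/\tau\rfloor}=2\tau$. Put $\tilde r=r-(1-\gamma)V(s')\in[-1,1]$. Then
$$\delta=\tilde r+V(s')-V(s),\qquad|\delta|\le3\tau,\qquad H\epsilon^2=(1+\gamma)\frac{\tau^2}{\sigma^2}.\tag{4}$$

Let $\epsilon_0$ be a small absolute constant, and suppose first that $\epsilon>\epsilon_0$. Then $H=O(H\epsilon^2)$, $H=O(H\epsilon)$ and $\Sigma=O(\tau)$. If $\Sigma\ge\tau^2$, we also have $\tau=O(1)$. Values differ by at most $H$ and $|\hat A^\pi|\le1$, so both versions of (3) and all of Theorem 2 hold trivially. Moreover, $\Sigma\le H$ gives $\Sigma^2=O(\tau H)$. From now on, $\epsilon\le\epsilon_0$.

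Define the entire functions $\chi_s(\theta)=\mathbb Ee^{i\theta X_s}$ and $M=\sum_s\mu(s)\chi_s$.

**Lemma 1.** *There is a small absolute constant $\alpha>0$ such that, with $\theta_0=\alpha/\tau$:*

*(i) $\sigma^2=O(\tau)$. Hence $\Sigma^2=O(\tau H)$ and $\tau=O(H\epsilon^2)$.*

*(ii) On the complex disc $|\theta|\le\theta_0$,*
$$\chi_s=M\,\big(1+O(\tau^2|\theta|^2)\big),\qquad M=\exp\big(-\Sigma^2\theta^2/2+g(\theta)\big),$$
*where $g$ is analytic and $|g(\theta)|\le C\tau\Sigma^2|\theta|^3\le\Sigma^2|\theta|^2/4$.*

*(iii) For real $|\theta|\ge\theta_0/2$, $|\chi_s(\theta)|\le2e^{-\alpha^2/(16\epsilon^2)}$.*

*Proof.* Put $\Gamma=\gamma^{6\tau}$, $B=8\tau$ and
$$D=\sum_{t<6\tau}\gamma^t\delta_t=\Big[\sum_{t<6\tau}\gamma^tr_t-(1-\Gamma)V(s_{6\tau})\Big]+V(s_{6\tau})-V(s_0).$$
The bracket is a difference of two numbers in $[0,6\tau]$, so $|D|\le B$. Also $\mathbb E_sD=0$, and
$$v^2:=\mathbb E_\mu D^2=\sigma^2\sum_{t<6\tau}\gamma^{2t}=(1-\Gamma^2)\Sigma^2.$$
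Thus $1-\Gamma^2\le64\epsilon^2\le1/2$. It follows that $\gamma\ge1/2$ and $3\tau\sigma^2\le v^2\le B^2$, which proves (i).

For (ii), consider the kernel $P^{6\tau}(s,s')-\mu(s')$. Its absolute row sums are at most $2^{-5}$, and its $\mu$-weighted absolute column sums are at most $2\mu(s')$. On functions of $\mu$-mean zero, $P^{6\tau}$ therefore has norm at most $1/32$ in $L^\infty$. By Cauchy–Schwarz, it has norm at most $1/4$ in $L^2(\mu)$.

Let $\chi^{(n)}_s$ be the characteristic function of $\sum_{t<6\tau n}\gamma^t\delta_t$ started from $s$. Split it as $M_n+\tilde\chi_n(s)$, where $M_n$ is its $\mu$-mean. We show by induction that, throughout the disc, $M_n\ne0$ and
$$\|\tilde\chi_n\|_\infty\le8|\theta|^2B^2|M_n|,\qquad\|\tilde\chi_n\|_2\le8|\theta|^2Bv|M_n|.\tag{5}$$
For $n=0$ we have $M_0=1$ and $\tilde\chi_0=0$.

Let $M'$ and $\tilde\chi'$ denote $M_n$ and $\tilde\chi_n$ evaluated at $\Gamma\theta$, and put $\omega=e^{i\theta D}-1$. The Markov property gives
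$$\chi_s^{(n+1)}(\theta)=M'+M'\,\mathbb E_s\omega+(P^{6\tau}\tilde\chi')(s)+\mathbb E_s[\omega\tilde\chi'(s_{6\tau})].\tag{6}$$
Taylor's formula gives
$$|\omega|\le2|\theta||D|,\qquad|\mathbb E_s\omega|\le|\theta|^2\mathbb E_sD^2,\qquad\mathbb E_\mu\omega=-\theta^2v^2/2+O(|\theta|^3Bv^2).$$
Average (6) over $\mu$ and apply Cauchy–Schwarz and (5) to the last term:
$$M_{n+1}=M'\big(1-\theta^2v^2/2+O(|\theta|^3Bv^2)\big).\tag{7}$$
For small $\alpha$ this implies $|M'|\le2|M_{n+1}|$.

Now subtract the $\mu$-mean from (6). Centering does not increase the $L^2$ norm and at most doubles the $L^\infty$ norm. Since $\|\mathbb E_\cdot D^2\|_2\le Bv$, we obtain
$$\|\tilde\chi_{n+1}\|_\infty\le|\theta|^2B^2|M'|\,\big(2+\tfrac14+32|\theta|B\big),$$
$$\|\tilde\chi_{n+1}\|_2\le|\theta|^2Bv|M'|\,\big(1+2+16|\theta|B\big).$$
Both parentheses are at most 4 for small $\alpha$, which closes the induction.

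Iterate (7), sum the principal logarithms of its factors, and let $n\to\infty$. The identity $v^2\sum_j\Gamma^{2j}=\Sigma^2$ gives the formula for $M$, and (5) gives the formula for $\chi_s$. The implied constants are absolute, so decreasing $\alpha$ ensures $|g|\le\Sigma^2|\theta|^2/4$.

For (iii), the identity $\chi_s(\theta)=\mathbb E_s[e^{i\theta\delta}\chi_{s'}(\gamma\theta)]$ shows that $\max_s|\chi_s(\theta)|\le\max_s|\chi_s(\gamma\theta)|$ for real $\theta$. Since $\gamma\ge1/2$, some $\gamma^j|\theta|$ lies in $[\theta_0/2,\theta_0]$. Apply (ii) at that point. ∎

Call a random variable **admissible** if its law is a mixture of laws of $b+X_s$ and $b+\gamma X_s$, with constants $|b|\le3\tau$. This includes $X_{s,a}$, and also any rival's RTG minus any $V(s)$.

On the disc,
$$M(\theta)=\mathbb E_\mu[e^{i\theta\delta}\chi_{s'}(\gamma\theta)]=M(\gamma\theta)(1+O(\alpha)).$$
Hence, for admissible $X$, the function $u_X(\theta)=\mathbb Ee^{i\theta X}/M(\theta)$ is analytic and $O(1)$ there. For real $|\theta|\ge\theta_0$, the bound in Lemma 1(iii) also holds for $\mathbb Ee^{i\theta X}$.

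Write $u_X=\sum_nm_n(X)(i\theta)^n/n!$, and put $\kappa=\sum_s\mu(s)\mathbb EX_s^3$ and $\lambda=\kappa/\Sigma^2$. Comparing Taylor coefficients gives
$$m_1=\mathbb EX,\qquad m_2=\mathbb EX^2-\Sigma^2,\qquad m_3=\mathbb EX^3-3\Sigma^2\mathbb EX-\kappa.\tag{8}$$
Cauchy's estimates give $m_n=O(\tau^n)$ for $n\le3$, and the bound on $g$ gives $\lambda=O(\tau)$.

**Lemma 2.** *Let $X,X',Y$ be admissible. Let $p(X|Y)$ be the probability that $X$ is positive against $N-1$ independent copies of $Y$. Put $d_n=m_n(X)-m_n(X')$ and $y=\mathbb EY$. Then*
$$\begin{aligned}\frac\Sigma c\big[p(X|Y)-p(X'|Y)\big]={}&d_1+\frac\zeta\Sigma\Big(\frac{d_2}2-\Big(y+\frac\lambda3\Big)d_1\Big)\\&+\frac{(1-2\xi)\lambda d_2-(1-\xi)(d_3-3yd_2)}{6\Sigma^2}\\&+O(\epsilon^2|d_1|+\tau\epsilon^3).\end{aligned}\tag{9}$$

*Proof.* Write $\bar m_n=m_n/\Sigma^n$, $\bar d_n=d_n/\Sigma^n$, $\bar y=y/\Sigma$ and $\bar\lambda=\lambda/\Sigma$. Let $h_n$ be the Hermite polynomials, so that $h_0=1$ and $(\phi h_n)'=-\phi h_{n+1}$.

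**Expanding the distribution functions.** Put $G(t)=g(t/\Sigma)$ for $|t|\le\alpha/\epsilon$, and let $G_5$ be its Taylor polynomial of degree five. Its cubic term is $\bar\lambda(it)^3/6$, and by Cauchy's estimates its coefficient of $t^n$ is $O(\epsilon^{n-2})$. By the maximum principle, $G-G_5=O(\epsilon^4|t|^6)$, and $u_X(t/\Sigma)$ differs from its cubic Taylor polynomial by $O(\epsilon^4|t|^4)$.

Set $\Pi=\sum_{j\le3}G_5^j/j!$. This real polynomial in $it$ does not depend on $X$, and it equals $1+\bar\lambda(it)^3/6$ up to coefficients of size $O(\epsilon^2)$. We have $|e^G-\sum_{j\le3}G^j/j!|\le|G|^4e^{|G|}$ and $|G|\le|t|^2/4$. Therefore, for real $|t|\le\alpha/\epsilon$,
$$\mathbb Ee^{itX/\Sigma}=e^{-t^2/2}\,\Pi(t)\sum_{n\le3}\bar m_n(X)\frac{(it)^n}{n!}+O(\epsilon^4|t|e^{-t^2/8}).\tag{10}$$
For larger real $|t|$, both the left side and the main term are $O(e^{-\alpha^2/(16\epsilon^2)})$.

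We use Esseen's smoothing inequality (Feller 1971, XVI.3). Let $F$ be a distribution function, and let $\tilde F$ be a smooth function of bounded variation with the same limits at $\pm\infty$. If their Fourier–Stieltjes transforms are $\varphi$ and $\tilde\varphi$, then for every $t_*>0$,
$$\|F-\tilde F\|_\infty\le\frac1\pi\int_{-t_*}^{t_*}\frac{|\varphi(t)-\tilde\varphi(t)|}{|t|}\,dt+\frac{24\|\tilde F'\|_\infty}{\pi t_*}.$$

Take $t_*=\epsilon^{-4}$. The distribution function of $X/\Sigma$ is then given, uniformly up to $O(\epsilon^4)$, by the main term of (10) with $(it)^ne^{-t^2/2}$ replaced by $-\phi h_{n-1}$ for $n\ge1$ and by $\Phi$ for $n=0$. In particular, every atom has mass $O(\epsilon^4)$. Uniformly in $x$,
$$\Pr(Y\le\Sigma x)=\Phi-\phi\,(\bar y+\bar\lambda h_2/6)+O(\epsilon^2),\tag{11}$$
$$\begin{aligned}\Pr(X>\Sigma x)-\Pr(X'>\Sigma x)={}&\phi\Big[\bar d_1\Big(1+\frac{\bar\lambda h_3}6\Big)+\frac{\bar d_2}2\Big(h_1+\frac{\bar\lambda h_4}6\Big)+\frac{\bar d_3}6h_2\Big]\\&+O(\epsilon^2|\bar d_1|+\epsilon^4).\end{aligned}\tag{12}$$

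**Averaging over the threshold.** Let $\Sigma T$ be the $k$-th largest rival. The bound on atoms gives $p(X|Y)=\Pr(X>\Sigma T)+O(\epsilon^4)$.

Define the polynomial $\psi(u)=\Pr(\mathrm{Bin}(N-1,1-u)<k)$. Then $\Pr(T\le x)=\psi(\Pr(Y\le\Sigma x))$ and $\Pr(Z\le x)=\psi(\Phi(x))$. For $F=\phi h_n$, insert (11) into $\mathbb EF(T)=-\int F'(x)\Pr(T\le x)\,dx$ and expand $\psi$ to first order:
$$\mathbb EF(T)=\mathbb EF(Z)+\mathbb E\big[F'(Z)(\bar y+\bar\lambda h_2(Z)/6)\big]+O(\epsilon^2).$$

Apply this to (12), using $h_3-h_1h_2=-2x$ and $h_4-h_2^2=2-4x^2$. Up to $O(\epsilon^2|\bar d_1|+\epsilon^4)$, the difference $p(X|Y)-p(X'|Y)$ is the expectation of
$$\phi(Z)\Big[\bar d_1\Big(1-\big(\bar y+\tfrac{\bar\lambda}3\big)Z\Big)+\frac{\bar d_2}2\Big(Z+\bar y(1-Z^2)+\tfrac{\bar\lambda}3(1-2Z^2)\Big)+\frac{\bar d_3}6(Z^2-1)\Big].$$
Multiplying by $\Sigma/c$ gives (9). ∎

For a function $F$ of one transition, write
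$$\langle F\rangle=\mathbb E^{\pi'}_{s_0}\sum_t\gamma^tF(s_t,a_t,r_t,s_{t+1}).$$
Telescoping gives $\langle A\rangle=\langle\delta\rangle=V^{\pi'}(s_0)-V(s_0)$. For any function $U$ on states and $0\le n\le3$, it also gives
$$\langle\gamma^nU(s')-U(s)\rangle=-U(s_0)+(\gamma^n-\gamma)\langle U(s')\rangle=O(\|U\|_\infty).\tag{13}$$

**Bounding the error for any codebook.** Apply Lemma 2 to $X=X_{s,a}$ and $X'=X_s$, with $Y$ a rival's RTG minus $V(s)$. Since $d_1=A$, $d_n=O(\tau^n)$ and $y,\lambda=O(\tau)$,
$$\frac\Sigma c\hat A^\pi=A+\frac{\zeta d_2}{2\Sigma}+O\big(|\zeta|\epsilon|A|+\tau\epsilon^2\big).\tag{14}$$
When $\zeta=0$, summing (14) and using (4) proves (3).

**Bounding the error for one code.** Let $\zeta=0$, let $f$ be constant, and let $\Sigma\ge\tau^2$, so that $\tau\epsilon\le1$. The rivals now have the same law at every state.

For fixed $(r,s')$, let $\tilde p(r,s')$ be the probability that $r+\gamma R_{s'}$ is positive. Then $p(s,a)=\mathbb E[\tilde p(r,s')\mid s,a]$. Center at $V(s')$ and apply Lemma 2 to $X=\tilde r+\gamma X_{s'}$ and $X'=X_{s'}$. By (8) and Lemma 1(i),
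$$d_1=\tilde r,\qquad d_2=\tilde r^2-(1-\gamma^2)\mathbb EX_{s'}^2=O(\tau),$$
$$d_3=\tilde r^3+3\tilde r\big(\gamma^2m_2(X_{s'})-\sigma^2\big)-(1-\gamma^3)\mathbb EX_{s'}^3=O(\tau^2).$$
Here we used $\mathbb EX_{s'}^2=O(\Sigma^2)$ and $\mathbb EX_{s'}^3=O(\tau\Sigma^2)$. Hence
$$\frac\Sigma c\big(\tilde p(r,s')-p(s')\big)=\tilde r+O(\epsilon^2).$$

Lemma 2, applied to the RTGs of two states with a common centering, shows that $\frac\Sigma cp(\cdot)$ has oscillation $O(\tau)$. So does $V$. Subtracting constants and applying (13) with $n=0$ to both, we get
$$\frac\Sigma c\langle\hat A^\pi\rangle=\langle\tilde r\rangle+O(H\epsilon^2+\tau)=\langle\delta\rangle+O(H\epsilon^2+\tau).$$
By Lemma 1(i) and (4), the error is $O(\tau^2/\sigma^2)$.

**Deriving the two consequences.** Exponential tilting gives $\sum_a\pi^+(a|s)\hat A^\pi(s,a)\ge0$ at every state. Taking $\pi'=\pi^+$ in (3) proves the first consequence.

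For the second, update (1) runs exponential weights at each state on the payoffs $p(s,a)\in[0,1]$. With the stated step size, its regret over any $J$ such payoff vectors is at most $\sqrt{(J/2)\log|\mathcal A|}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). This bounds $\sum_j\hat A^{\pi_j}(s,a)$ for every $(s,a)$.

Take $\pi'$ optimal. Then some $j$ has $\langle\hat A^{\pi_j}\rangle\le H\sqrt{\log|\mathcal A|/(2J)}$. Apply (3) to $\pi_j$, whose return spread is $O(\sqrt{\tau H})$. ∎

### Proof of Theorem 2

We may again assume $\epsilon\le\epsilon_0$. Take $\pi'$ optimal and choose $s_0$ with $\langle A\rangle=\mathrm{Gap}(\pi)\ge0$. Part (d) follows from Theorem 1, since $\hat A^\pi\le0$.

Put $W(s)=m_2(X_s)=O(\tau^2)$ and $K(s)=m_3(X_s)=O(\tau^3)$. For the pair $(X_{s,a},X_s)$, expanding the powers of $\delta+\gamma X_{s'}$ in (8) gives
$$\begin{aligned}d_2&=\mathbb E_{s,a}[\delta^2+\gamma^2W(s')]-W(s)-\sigma^2,\\d_3&=\mathbb E_{s,a}[\delta^3+3\gamma^2\delta W(s')+\gamma^3K(s')]-K(s)-3\sigma^2A-(1-\gamma^3)\kappa.\end{aligned}\tag{15}$$
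The last two terms of $d_3$ are $O(\tau\sigma^2)=O(\tau^2)$. By (13) and $\tau=O(H)$,
$$\langle d_2\rangle=\langle\delta^2\rangle-(1+\gamma)\Sigma^2+O(\tau^2),\qquad\langle d_3\rangle=O\big(\tau^2\langle|\delta|\rangle+\tau^2H\big).\tag{16}$$

**Bounding the variance term.** Stability and (14) give $A\le C\tau\epsilon$ everywhere. Since $\langle A\rangle\ge0$, we have $\langle|A|\rangle\le2\langle\max(A,0)\rangle=O(H\tau\epsilon)$. Summing (14) therefore yields
$$\mathrm{Gap}(\pi)\le\frac\zeta{2\Sigma}\Big((1+\gamma)\Sigma^2-\langle\delta^2\rangle\Big)+O(H\tau\epsilon^2).\tag{17}$$
For $\zeta\ge0$, dropping $\langle\delta^2\rangle$ proves (a).

**Bounding the quadratic variation.** Now let $\tau\epsilon\le1$, so that $\langle|A|\rangle=O(H)$. Put $U=V-\min V\in[0,2\tau]$. By (4),
$$(U(s')-U(s))^2=U(s')^2-U(s)^2-2U(s)(\delta-\tilde r).$$
Summing, and using (13) and $\mathbb E_{s,a}\delta=A$, gives
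$$\langle\delta^2\rangle\le2H+2\big\langle(U(s')-U(s))^2\big\rangle=O\big(\tau^2+\tau\langle|A|\rangle+\tau H\big)=O(\tau H).$$
For $\zeta<0$, Eq. (17) now gives $\mathrm{Gap}(\pi)=O(H\epsilon)=O(\tau\sqrt H/\sigma)$, which is (b).

**Bounding the third-order term.** In case (c), $\zeta=0$ and $y=0$. Cauchy–Schwarz gives $\langle|\delta|\rangle\le\sqrt{H\langle\delta^2\rangle}=O(\sqrt\tau H)$. Hence (16) gives $\langle d_2\rangle=O(\tau H)$ and $\langle d_3\rangle=O(\tau^{5/2}H)$. The coefficient $\lambda=O(\tau)$ does not depend on the state, so summing (9) yields
$$\mathrm{Gap}(\pi)=O\Big(\frac{\tau^{5/2}H}{\Sigma^2}+H\epsilon^2\Big)=O\Big(\frac{\tau^{5/2}}{\sigma^2}\Big).\qquad∎$$

### Proof of Theorem 3

We use rewards in $[-1/2,1/2]$, since adding $1/2$ changes neither ranks nor losses. Limits are taken as $\gamma\to1$ with $\tau$ and $\sigma$ fixed, so $\Sigma\to\infty$. In this proof, implied constants may also depend on $\tau$ and $\sigma$.

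Put $n=\lfloor\sqrt{\tau-1}\rfloor$ and $L=n^2$. Then $L+1\le\tau\le4L$ and $\sigma^2\le L/100$.

**Constructing the policy.** The policy $\pi$ always plays action 1. There are three kinds of states.

- A *corridor of rate $x$* is a path of $L$ states, each paying $x$, that leads to the hub. There is one corridor for each multiple of $1/(4n)$ in $[-1/2,1/2]$, and there are two more with rates $\pm\nu$.
- The *hub* $o$ pays 0. With probability $1/(4L)$ it moves to a corridor of rate $\pm\nu$, with a fair sign. Otherwise it stays.
- An *offer* $(j,b)$, for integers $|j|\le n$ and $b\in\{0,1\}$, pays 0. It moves to the corridor of rate $j/(4n)\pm b/4$, with a fair sign.

From any state, the chain reaches the hub by time $L+1$. It is therefore at the hub at that time with probability at least $(1-1/(4L))^{L+1}\ge1/2$. Thus $\tau$ is a mixing time, and $\mu(o)=4/5$.

Put $\Lambda=\gamma\sum_{t<L}\gamma^t$, so that $\Lambda\to L$. The noise equals $\Lambda^2\nu^2/(5L)$, and we choose $\nu$ to make it $\sigma^2$. This is possible because $\nu^2\to5\sigma^2/L\le1/20$.

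Every $X_s$ is symmetric, so $\lambda=0$ and $K\equiv0$. The function $W$ takes the same value at all corridor entrances, and
$$V(o)=0,\qquad V(j,b)=\frac{\Lambda j}{4n},\qquad W(j,b)=W(0,0)+\frac{b\Lambda^2}{16}.$$
By symmetry, the uniform average of $V$ over all states is zero.

**Adding a better action.** Action 2 copies action 1 except at certain *active* states. At an active state it makes a transition with $\mathbb EV(s')=V(s)$, specified below, and pays $\Delta+(1-\gamma)V(s)$, where $0<\Delta=O(1/\Sigma)$. This reward tends to zero, so it lies in the allowed range. We have $A(s,2)=\Delta$ and $\delta=\Delta+\gamma(V(s')-V(s))$. Lemma 2 gives
$$\frac\Sigma c\hat A^\pi(s,2)=\Delta+\frac\zeta\Sigma\Big(\frac{d_2}2-y\Delta\Big)-\frac{1-\xi}{6\Sigma^2}(d_3-3yd_2)+O(\Sigma^{-3}).\tag{18}$$
The policy $\pi$ is rank-stable if this is nonpositive at all active states.

Transition probabilities do not depend on $\gamma$. If always playing action 2 from some start spends a long-run fraction $q$ of its time at active states, then
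$$\mathrm{Gap}(\pi)\ge(q-o(1))H\Delta.\tag{19}$$

**Uneven splits.** Only the hub is active. By (15), $d_2=d_2^0+\Delta^2$, where $d_2^0$ does not depend on $\Delta$. Choose
$$\Delta=-\frac{\zeta d_2^0}{2\Sigma}-\Sigma^{-3/2}.$$
Then (18) equals $-\Sigma^{-3/2}+O(\Sigma^{-2})$, which is eventually negative for every codebook.

*(a)* Action 2 stays at the hub. Then $d_2^0\to-\sigma^2$ and $q=1$. Eq. (19) gives
$$\mathrm{Gap}(\pi)\ge(1-o(1))\frac{\zeta H\sigma^2}{2\Sigma}=(1-o(1))\zeta\Sigma.$$

*(b)* Action 2 enters a corridor of rate $\pm1/2$, with a fair sign. Then
$$d_2^0=\frac{\Lambda^2}4-(1-\gamma^{2L+2})\mathbb EX_o^2\to\frac{L^2}4-(L+1)\sigma^2\ge\frac{L^2}5,$$
and $q=1/(L+1)$. Eq. (19) gives $\mathrm{Gap}(\pi)\ge(1-o(1))|\zeta|HL/(20\Sigma)$, which has order $\tau\sqrt H/\sigma$.

**The even split.** Now $\zeta=0$ and $1-\xi\ge1/2$. Suppose that $d_3-3yd_2\ge d_*-o(1)$ at every active state, for some $d_*>0$. With $\Delta=d_*/(24\Sigma^2)$, Eq. (18) is eventually negative. Since $H/\Sigma^2\to2/\sigma^2$, Eq. (19) gives
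$$\mathrm{Gap}(\pi)\ge(1-o(1))\frac{q\,d_*}{12\sigma^2}.\tag{20}$$

*(c)* There is one code, and only the hub is active, so $y=0$. Action 2 enters the corridor of rate $1/2$ with probability $1/3$, and the corridor of rate $-1/4$ otherwise. The rate has mean zero and third moment $1/32$. By (15), $d_3\to L^3/32=:d_*$. Since $q=1/(L+1)$, we have $qd_*\ge L^2/64$.

*(d)* Every state has its own code, so $y=0$. The active states are the offers with $|j|<n$ and the hub, which is treated as having $j=0$. Action 2 moves to $(j+1,1)$ or $(j-1,0)$ with equal probability. In (15), $\mathbb E\delta^3\to0$ and
$$d_3\to3\cdot\frac12\cdot\frac L{4n}\cdot\frac{L^2}{16}=\frac{3L^{5/2}}{128}=:d_*.$$
From the hub, the walk takes $n^2=L$ steps on average to reach $|j|=n$. It then takes $L+1$ steps to return. Thus $q=L/(2L+1)\ge1/3$, and $qd_*\ge L^{5/2}/128$.

*(e)* The three codes are $\{(0,0),(-n,0)\}$, $\{(0,1),(n,0)\}$ and the set of all remaining states. The active states are $(0,0)$ and $(0,1)$, and action 2 moves from each to the other. Starting from either, $q=1$. By (15), $d_3\to0$, and
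$$(y,d_2)\to\Big(-\frac L8,\ \frac{L^2}{16}-\sigma^2\Big)\ \text{ at }(0,0),\qquad(y,d_2)\to\Big(\frac L8,\ -\frac{L^2}{16}-\sigma^2\Big)\ \text{ at }(0,1).$$
In both states the limit of $-3yd_2$ is at least $\frac{3L}8\big(\frac{L^2}{16}-\sigma^2\big)\ge L^3/64=:d_*$.

Substituting these three values of $qd_*$ into (20), and using $L\ge\tau/4$, proves (c), (d) and (e). ∎
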